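\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\TED}{\operatorname{TED}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}

\title{Edge Persistence Diagrams of a Fixed Neural Network\\ Are Lossless on Graphs of Every Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edge filtrations produce persistence diagrams that retain the node embeddings of a graph, provided that the embeddings lie in a countable set and the filtration is injective. For embeddings in $\RR^d$, no continuous filtration is injective, and the known injective neural readouts grow with the graph. We prove that one fixed network suffices nevertheless. With $4d+1$ filtrations, each given by one layer of $O(d^2)$ sigmoid neurons with random weights, the diagrams almost surely determine the multiset of embedded edges for all graphs and all real embeddings at once. We then ask how few diagrams suffice for almost every embedding. With $3d$ neurons per filtration, $k$ diagrams determine both the graph and its embedding if every nonempty set $U$ of nodes meets more than $d|U|/k$ edges. On classes closed under disjoint union, this condition is necessary for any analytic filtrations whatsoever. The proofs use Ax's functional form of Schanuel's conjecture. They also show that $2d+1$ fixed shallow networks, followed by sorting, separate all finite multisets in $\RR^d$.
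\end{abstract}

\section{Introduction}

Persistent homology is a common way to give message passing graph neural networks (GNNs) access to global structure. A GNN computes node embeddings, a small network turns them into a filtration, and the persistence diagram becomes the graph representation \cite{gfl,togl}. This step can discard what the GNN has computed. Shin, Jeon, Cho, Cho and Gwon \cite{shin} addressed the loss with the \emph{Topological Edge Diagram} (TED), in which an edge enters at a time given by an injective function of the embeddings of its two ends. Under mild conditions on degrees, they proved that TED retains the multiset of node embeddings. Filtrations by edge colors were also analyzed by Immonen, Souza and Garg \cite{rephine}, and have recently been combined with message passing \cite{mgp}.

The injective function in \cite{shin} is constructed for a countable set of embeddings. On pairs of points of $\RR^d$, a continuous real-valued function is never injective. Using several filtrations, which we call \emph{heads}, does not obviously help, because the diagrams do not record which of their points come from the same edge. The question behind \cite{shin} is therefore open for real embeddings: can the diagrams of one finite network retain the embeddings on graphs of every size?

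Known results on real features suggest that they cannot. A continuous sum readout needs dimension at least $nd$ to separate multisets of $n$ points in $\RR^d$, and $2nd+1$ generic neurons suffice \cite{wagstaff,amir}. Sorted linear projections separate such multisets \cite{balan,dymgortler}, but for $d\ge2$ their number must grow with $n$ \cite{matousek}. The reconstruction of embedded graphs from directional persistence diagrams also uses more diagrams as $n$ grows \cite{belton}. Kolmogorov's superposition theorem does supply $2d+1$ continuous functions whose push-forwards separate measures on a cube \cite{kolmogorov,sternfeld}, but that theorem fails for smooth inner functions \cite{vitushkin}.

We show that the answer is yes. Our filtrations are inner products of one hidden layer,
\[
f(x,y)=\langle \sigma(Wx+b),\,\sigma(Wy+b)\rangle ,\qquad \sigma(s)=\frac{1}{1+e^{-s}}.
\]
The contributions are as follows.
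\begin{enumerate}
\item \emph{All embeddings.} Take $4d+1$ heads of width $32d^2+9d$. For almost all weights, the diagrams determine the multiset of embedded edges, simultaneously for all graphs and all embeddings (Theorem~\ref{thm:lossless}). Thus the guarantee of \cite{shin} holds without countability. The statement is false for $4d$ heads (Proposition~\ref{prop:heads}).
\item \emph{Almost all embeddings.} Take any number $k$ of heads of width $3d$. If every nonempty node set $U$ meets more than $d|U|/k$ edges, then for almost every embedding the diagrams determine the graph and the embedding exactly (Theorem~\ref{thm:generic}). If a graph violates this condition, no $k$ analytic filtrations achieve the same for two disjoint copies of it (Corollary~\ref{cor:exact}). In particular, one diagram suffices for all graphs of minimum degree at least $\delta$ exactly when $\delta\ge2d+1$.
\item \emph{Multisets.} There are $2d+1$ fixed shallow sigmoid networks whose sorted outputs separate all finite multisets in $\RR^d$. Every function on $\RR^d$ is a sum of univariate functions of these networks (Corollary~\ref{cor:multiset}).
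\end{enumerate}

The second result belongs to the theory of unlabeled rigidity, which Beers et al.\ \cite{beers} connected to persistence. For Euclidean edge lengths with $d\ge2$, the theorems of Gortler, Theran and Thurston \cite{gtt} and Vill\'anyi \cite{villanyi} reconstruct generic $d(d+1)$-connected frameworks up to congruence; see also \cite{garamvolgyi}. No combinatorial characterization is known in that setting for $d\ge3$. Our condition is a count in every dimension, and it requires no connectivity.

The usual proof of injectivity for generic weights compares the number of parameters with the dimension of the input \cite{amir,dymgortler}. It stops working once the graph is larger than the network. We count exponentials instead, since their number grows with the graph. Each sufficiently new coincidence of filtration values forces an algebraic relation among exponentials, while Ax's theorem \cite{ax} bounds the number of such relations. This use of Ax's theorem is in the spirit of work on generic powers \cite{zilber,bkw}. Reading off neurons from complex poles goes back to Fefferman \cite{fefferman}, and Khalife and Basu \cite{khalife} applied transcendental number theory to GNNs with discrete inputs.

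Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:all} treats arbitrary embeddings, Section~\ref{sec:generic} treats generic ones, and Section~\ref{sec:optimal} proves the lower bounds. Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Edge Filtrations and Persistence Diagrams}

An \emph{embedded graph} $(G,p)$ is a finite simple graph $G=(V,E)$ with a map $p:V\to\RR^d$, not necessarily injective. An \emph{edge filtration} is a symmetric function $f:\RR^d\times\RR^d\to\RR_{>0}$. All nodes enter at time $0$, and the edge $uv$ enters at its \emph{value} $f(p_u,p_v)$. Following \cite{shin}, but without requiring $f$ to be injective, we write $\TED(G,p,f)$ for the resulting pair of persistence diagrams in degrees $0$ and $1$.

Insert the edges in order of value, breaking ties arbitrarily. An edge of value $t$ contributes $(0,t)$ in degree $0$ if it joins two components, and $(t,\infty)$ in degree $1$ otherwise. Each component of $G$ contributes $(0,\infty)$. This gives the following observation, which is also used in \cite{shin}.

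\begin{lemma}\label{lem:values}
$\TED(G,p,f)$ determines $|V|$ and the multiset of edge values.
\end{lemma}

\subsection{Analytic Sets}

\begin{lemma}\label{lem:section}
Let $Z$ be the common zero set of finitely many real analytic functions on an open subset of $\RR^m\times\RR^{m'}$. If the projection of $Z$ to $\RR^m$ is not a null set, then $Z$ contains the graph of an analytic map defined on an open ball of $\RR^m$.
\end{lemma}

\begin{proof}
The set $Z$ is a countable union of analytic submanifolds \cite{bm}. One of them has a projection that is not null. By Sard's theorem, the projection is a submersion at some point of it, and so has a local analytic section.
\end{proof}

\subsection{Ax's Theorem}

Let $B\subset\RR^m$ be an open ball with coordinates $t=(t_1,\dots,t_m)$. We work in the field of fractions of the real analytic functions on $B$. We write $\td(\cdot)$ for the transcendence degree over $\RR$ of the field generated by the listed functions, and $\td(\cdot/\cdot)$ for the relative degree. We use the following case of \cite[Theorem~3]{ax}.

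\begin{theorem}[Ax]\label{thm:ax}
Let $y_1,\dots,y_n$ be analytic functions on $B$ that are linearly independent over $\QQ$ modulo constants, and let $\rho$ be the generic rank of their Jacobian matrix. Then $\td(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+\rho$.
\end{theorem}

Let $L$ be a finite-dimensional $\QQ$-space of analytic functions modulo constants. Write $\RR(e^L)$ for the field generated by the exponentials of its elements, and define the \emph{defect}
\[
\df(L)=\dim_\QQ L-\td(e^L).
\]
Suppose that $L\subseteq L'$ and that $\ell_1,\dots,\ell_g$ is a basis of $L'/L$. Then $\RR(e^{L'})$ is algebraic over $\RR(e^L,e^{\ell_1},\dots,e^{\ell_g})$. Hence $\df(L')\ge\df(L)\ge0$, and $\df(L')=\df(L)$ holds exactly when $e^{\ell_1},\dots,e^{\ell_g}$ are algebraically independent over $\RR(e^L)$.

\begin{lemma}\label{lem:defect}
Let $x$ be a finite tuple of analytic functions on $B$. If $L$ is represented by functions in $\RR(t,x)$, then $\df(L)\le\td(x/t)$.
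\end{lemma}

\begin{proof}
Let $y$ be a basis of $L$, with Jacobian rank $\rho$. Choose $m-\rho$ coordinates of $t$ whose differentials are independent modulo the span of $dy$. The differentials of all elements of $\RR(y,e^y)$ lie in that span, so these coordinates are algebraically independent over $\RR(y,e^y)$. Theorem~\ref{thm:ax} now gives
\[
\dim L+m\le\td(t,x,e^y)\le m+\td(x/t)+\td(e^L).\qedhere
\]
\end{proof}

\section{Notations and conventions}\label{sec:notation}

Double braces denote multisets. An \emph{$r$-cell} is a multiset of $r$ points of $\RR^d$; we use only $r=1,2$. The multiset of \emph{embedded edges} of $(G,p)$ is
\[
E^p(G)=\ms{\,\ms{p_u,p_v}: uv\in E\,}.
\]
For $U\subseteq V$, the set of edges with at least one end in $U$ is $E(U)$. We write $(G,p)\cong(H,q)$ if some graph isomorphism $\varphi$ satisfies $q_{\varphi(v)}=p_v$ for all $v$. Given $k$ filtrations, we say that $(G,p)$ is \emph{determined} if every embedded graph with the same $k$ diagrams is isomorphic to it. No restriction is placed on the competing graph or its embedding. ``Almost all'' refers to Lebesgue measure.

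\section{Theoretical Framework: Sigmoid Edge Diagrams}\label{sec:all}

In this section we define the network, study how its values can coincide, and prove the result for arbitrary embeddings.

\subsection{Definition of the Network}

\begin{definition}\label{def:net}
A \emph{sigmoid network with $k$ heads of width $N$} has $M=kN$ neurons, split into sets $J_1,\dots,J_k$ of size $N$. Its parameters are $\theta=(w_j,b_j)_{j\le M}\in\RR^{M(d+1)}$. Put $s_j(x)=w_j\cdot x+b_j$. The value of head $h$ on an $r$-cell $e$ is
\[
f_h(e)=\sum_{j\in J_h}\ \prod_{x\in e}\sigma(s_j(x)).
\]
\end{definition}

For $r=1$ each head is an ordinary shallow network. For $r=2$ it is a positive, bounded edge filtration, and we put $D_\theta(G,p)=(\TED(G,p,f_h))_{h\le k}$. We will often use that $\sigma$ is meromorphic on $\CC$, has no zeros, and has simple poles exactly at the odd multiples of $\pi i$.

\subsection{Collisions}

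Let $B$ be an open ball in parameter space, with coordinates $\theta$. An \emph{analytic point} is an analytic map $B\to\RR^d$. A \emph{collision in head $h$} is a pair of different multisets $e,e'$, each of $r$ analytic points, such that $f_h(e)=f_h(e')$ identically on $B$.

The \emph{exponents} of the collision are the functions $s_j(z)$ on $B$, where $j\in J_h$ and $z$ is a point of $e$ or $e'$. There are at most $2rN$ of them. A neuron $j\in J_h$ is \emph{regular} for the collision if none of its exponents $s_j(z)$ is a nonzero rational multiple of an exponent $s_{j'}(z')$ with $(j',z')\ne(j,z)$.

\begin{lemma}\label{lem:regular}
In a collision, all but at most $4rd$ neurons of $J_h$ are regular.
\end{lemma}

\begin{proof}
Let $P$ be the field generated over $\RR$ by the coordinates of the points, so that $\td(P)\le2rd$. Let $\nu$ be the number of irregular neurons. Form a graph on them by joining two neurons when an exponent of one is a nonzero rational multiple of an exponent of the other.

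In a component with $c\ge2$ neurons, choose a rooted spanning tree. The bias of each non-root neuron lies in the field generated by $P$, its own weight vector and the parameters of its parent. This eliminates $c-1\ge c/2$ parameters. If a component is a single neuron $j$, then $s_j(z)=\gamma s_j(z')$ for some $z\neq z'$ and some rational $\gamma$. Then
\[
w_j\cdot(z-\gamma z')+(1-\gamma)b_j=0
\]
is a nontrivial linear relation over $P$, which eliminates one parameter. So $\td(\theta/P)\le\td(\theta)-\nu/2$. Since $\td(\theta)\le\td(P)+\td(\theta/P)$, we get $\nu\le4rd$.
\end{proof}

\begin{lemma}\label{lem:increase}
Let $L'$ be spanned by $L$ and the exponents of a collision. If some exponent of a regular neuron is not in $L$, then $\df(L')\ge\df(L)+1$.
\end{lemma}

\begin{proof}
Let $j$ be that neuron, and suppose that $\df(L')=\df(L)$. Choose a basis $\ell_1,\dots,\ell_g$ of $L'/L$ in which all exponents have integer coordinates. Let $\phi(s)$ be the coefficient of $\ell_1$ in $s$. We may assume that $\phi$ is nonzero on some exponent of $j$.

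The functions $e^{\ell_1},\dots,e^{\ell_g}$ are algebraically independent over $\RR(e^L)$. For real $\zeta$, the substitution $e^{\ell_1}\mapsto e^\zeta e^{\ell_1}$ is therefore an automorphism of the field that they generate over $\RR(e^L)$. It sends $\sigma(s)$ to $\sigma(s+\phi(s)\zeta)$ for every exponent $s$. Applying it to the collision gives
\begin{equation}\label{eq:flow}
\sum_{l\in J_h}\Big(\prod_{z\in e}X_{lz}(\zeta)-\prod_{z\in e'}X_{lz}(\zeta)\Big)=0,
\qquad X_{lz}(\zeta)=\sigma\big(s_l(z)+\phi(s_l(z))\zeta\big),
\end{equation}
for all $\theta\in B$ and all real $\zeta$.

Since $j$ is regular, we can fix $\theta\in B$ with the following property. For each exponent $s$ of $j$ and each other exponent $s'$ of the collision, we have $s\neq s'$ at $\theta$, and also $s/\phi(s)\ne s'/\phi(s')$ when both denominators are nonzero. Indeed, this only requires finitely many nonzero analytic functions not to vanish. Now \eqref{eq:flow} is an identity of meromorphic functions of $\zeta\in\CC$.

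Call a point $z$ \emph{moving} if $\phi(s_j(z))\ne0$. At least one point is moving. For such a point, the poles of $X_{jz}$ lie on the line $\operatorname{Re}\zeta=-s_j(z)/\phi(s_j(z))$. Every other function $X_{lz'}$ is holomorphic and nonzero on that line.

If some moving point has different multiplicities in $e$ and $e'$, then the two products of neuron $j$ have different pole orders there. The left side of \eqref{eq:flow} then has a pole. Otherwise $r=2$, and we can write $e=\ms{z,y}$ and $e'=\ms{z,y'}$, where $z$ is moving and $y\ne y'$ are not. The term of neuron $j$ is $X_{jz}$ times the nonzero constant $X_{jy}-X_{jy'}$, so again there is a pole. Both cases contradict \eqref{eq:flow}.
\end{proof}

\subsection{Theoretical Expressivity for Arbitrary Embeddings}

The next theorem is the core of the paper. Its bounds do not depend on the size of the set $S$.

\begin{theorem}\label{thm:isolation}
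Let $r\in\{1,2\}$, $k\ge2rd+1$ and $N\ge8r^2d^2+4rd+d$. For almost all $\theta$, every nonempty finite set $S$ of $r$-cells contains a cell $e$ such that, for some head $h$,
\[
f_h(e)\neq f_h(e')\qquad\text{for all } e'\in S\setminus\{e\}.
\]
\end{theorem}

\begin{proof}
We may take $k=2rd+1$. In a counterexample $S$, every cell has, in every head, a different partner with the same value. The \emph{type} of $S$ records the number of distinct points, the cells as multisets of their indices, and a choice of partners. There are countably many types. For each type, the counterexamples form an analytic subset of the open set on which the points are distinct.

Suppose that the set of bad parameters is not null. By Lemma~\ref{lem:section}, there are a ball $B$ and a nonempty finite set $\mathcal X$ of analytic points such that each point of $\mathcal X$ takes part, in each head, in a collision among points of $\mathcal X$. Put $T=\td(\mathcal X/\theta)$.

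Start with $L=0$. As long as one of these collisions has a regular neuron with an exponent outside $L$, add all exponents of that collision to $L$. Suppose that the process stops after $m$ steps. Lemmas~\ref{lem:increase} and~\ref{lem:defect} give $m\le\df(L)\le T$, and hence
\begin{equation}\label{eq:upper}
\dim L\le 2rNT.
\end{equation}
On the other hand, Lemma~\ref{lem:regular} shows that
\begin{equation}\label{eq:many}
\text{for each }x\in\mathcal X,\text{ we have } s_j(x)\in L\text{ for at least }k(N-4rd)\text{ neurons }j.
\end{equation}

Suppose first that $T=0$. Then $L=0$. For any fixed $x\in\mathcal X$, more than $d$ of the functions $w_j\cdot x+b_j$ are constant by \eqref{eq:many}. The corresponding biases lie in the field generated by the weight vectors and the $d$ coordinates of $x$. This is impossible, because the biases are algebraically independent over the weight vectors.

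So $T>0$. Choose a maximal sequence $x_1,\dots,x_c$ in $\mathcal X$ such that each $x_l$ has a coordinate that is transcendental over $K_l=\RR(\theta,x_1,\dots,x_{l-1})$. Then $c\ge1$ and $T\le dc$. The space
\[
\Big\{\gamma\in\QQ^M:\ \sum_j\gamma_js_j(x_l)\in K_l\Big\}
\]
has dimension at most $d-1$. Indeed, for $d$ independent vectors $\gamma$, the rows $\sum_j\gamma_jw_j$ form an invertible matrix over $\RR(\theta)$, and we could solve for $x_l$ in $K_l$. The field $K_l$ contains the constants and all $s_j(x_{l'})$ with $l'<l$. By \eqref{eq:many}, each $x_l$ therefore contributes at least $k(N-4rd)-(d-1)$ new dimensions to $L$. Together with \eqref{eq:upper}, this yields
\[
c\,\big(k(N-4rd)-d+1\big)\le\dim L\le2rdN\,c .
\]
Substituting $k=2rd+1$ gives $N\le8r^2d^2+4rd+d-1$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lossless}
Let $k\ge4d+1$ and $N\ge32d^2+9d$. For almost all $\theta$, the following hold for all embedded graphs with $D_\theta(G,p)=D_\theta(H,q)$.
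\begin{enumerate}
\item $E^p(G)=E^q(H)$.
\item Suppose that neither graph has isolated nodes, and that any two nodes of $G\sqcup H$ with equal embeddings have equal degrees. Then the multisets of node embeddings of $G$ and $H$ are equal.
\item If $G$ has no isolated nodes and $p$ is injective, then $(G,p)\cong(H,q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\theta$ as in Theorem~\ref{thm:isolation} with $r=2$. Let $\mu(e)$ be the multiplicity of a cell $e$ in $E^p(G)$ minus its multiplicity in $E^q(H)$. By Lemma~\ref{lem:values}, $\mu$ sums to zero on every level set of every head. If $\mu\ne0$, Theorem~\ref{thm:isolation} gives a level set that meets the support of $\mu$ in exactly one cell. This is a contradiction, and (1) follows.

For (2) we count as in \cite{shin}. By (1), each point occurs equally often as an end of an edge in the two graphs. That number is the multiplicity of the point as a node embedding, times a positive degree which is the same in both graphs.

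For (3), the embedded edges involve $|V(G)|$ distinct points, and $|V(H)|=|V(G)|$. So $q$ takes each of these values exactly once. By (1), the resulting bijection is an isomorphism.
\end{proof}

The hypotheses in (2) are those of \cite{shin}. The case $r=1$ has consequences that do not involve graphs.

\begin{corollary}\label{cor:multiset}
Let $k=2d+1$ and $N\ge8d^2+5d$. For almost all $\theta$, the networks $f_h(x)=\sum_{j\in J_h}\sigma(w_j\cdot x+b_j)$ have the following properties.
\begin{enumerate}
\item Every finite multiset $X$ in $\RR^d$ is determined by the $k$ multisets $\ms{f_h(x):x\in X}$.
\item Every function $g:\RR^d\to\RR$ can be written as $g=\sum_{h=1}^{2d+1}g_h\circ f_h$ with $g_h:\RR\to\RR$.
\end{enumerate}
\end{corollary}

\begin{proof}
Consider the linear map that sends a finitely supported signed measure on $\RR^d$ to its $k$ push-forwards. It is injective, by the argument for Theorem~\ref{thm:lossless}(1). This proves (1). For (2) we dualize, as in \cite{ismailov}. The functional $\mu\mapsto\int g\,d\mu$ factors through this map, and the factor extends linearly to all $k$-tuples of finitely supported measures on $\RR$. Evaluating the extension on point masses defines the $g_h$.
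\end{proof}

For $d\ge2$ the functions $g_h$ cannot always be continuous, even when $g$ is \cite{vitushkin}. To fit $g$ on a finite set they can be taken to be polynomials. Part (1) also applies to edge embeddings in $\RR^d$ computed by any other architecture, such as the line graph network of \cite{shin}.

\begin{remark}
No fixed number of node filtrations $\RR^d\to\RR$ has property (3) of Theorem~\ref{thm:lossless}. Fix an injective embedding of $n$ nodes. The diagrams of a node filtration are specified by giving, for each node, a death time and a number of cycles born there. This leaves at most $(n+1)^{2n}$ possibilities. There are at least $2^{\binom{n-1}{2}}$ connected graphs on these nodes, so $\Omega(n/\log n)$ node filtrations are needed.
\end{remark}

\section{Reconstruction from Few Diagrams}\label{sec:generic}

We now allow any number of heads, including one, and discard a null set of embeddings. Throughout this section $N\ge3d$, and $\theta$ is a fixed vector whose entries are algebraically independent over $\QQ$. Almost every $\theta$ has this property. The condition on the graph is
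\begin{equation}\label{eq:count}
k\,|E(U)|>d\,|U|\qquad\text{for every nonempty }U\subseteq V.\tag{$*$}
\end{equation}
It says that every set of nodes affects more filtration values than it has coordinates.

\subsection{A Rank Inequality}

Let $V=\{1,\dots,n\}$, and regard $p$ as the coordinates on a ball of $\RR^{dn}$. Let $L_p$ be the $\QQ$-span of the functions $s_j(p_v)$ modulo constants. These $Mn$ functions form a basis of $L_p$, and Lemma~\ref{lem:defect} gives $\df(L_p)=0$. Hence the functions $X_{jv}=\sigma(s_j(p_v))$ are algebraically independent. Let $y$ be the tuple of all edge values
\[
y_{uv,h}=\sum_{j\in J_h}X_{ju}X_{jv},\qquad uv\in E,\ h\le k.
\]
The elements of a $\QQ$-subspace $A\subseteq L_p$ can be viewed as linear forms on $\RR^{dn}$. Let $\kappa(A)$ be the dimension of their common kernel, and put $\tau(A)=\td(y/e^A)$.

\begin{lemma}\label{lem:rank}
If $G$ satisfies \eqref{eq:count} and $\kappa(A)>0$, then $\tau(A)>\kappa(A)$.
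\end{lemma}

\begin{proof}
Identify $L_p$ with $(\QQ^M)^n$, and let $W\subseteq(\RR^M)^n$ be the annihilator of $A$. Let $W_v\subseteq\RR^M$ consist of the $v$-th blocks of those vectors of $W$ whose later blocks vanish. All these spaces are defined over $\QQ$. Put
\[
U=\{v:\operatorname{codim}W_v\le d-1\}.
\]
We show that $\kappa(A)\le d|U|<\tau(A)$.

\emph{The kernel.} Let $\xi\neq0$ lie in the common kernel of $A$, and let $\xi_v$ be its last nonzero block. Then $(w_j\cdot\xi_v)_{j}\in W_v$. If $v\notin U$, there are $d$ independent vectors $\gamma\in\QQ^M$ with $\sum_j\gamma_jw_j\cdot\xi_v=0$. By algebraic independence of the weights, this forces $\xi_v=0$. So $v\in U$. Restriction to $U$ is therefore injective on the kernel. Hence $\kappa(A)\le d|U|$ and $U\neq\emptyset$.

\emph{A degeneration.} Let $R$ be the Jacobian matrix of $y$ with respect to the quantities $s_j(p_v)$, treated as independent variables. For $j\in J_h$, row $(uv,h)$ has the entry $X_{ju}(1-X_{ju})X_{jv}$ in column $(j,u)$ and the symmetric entry in column $(j,v)$. Its other entries are zero. The exponentials of an integer basis of $A$ are monomials in the independent variables $e^{s_j(p_v)}$, and their logarithmic gradients span $A$. By the Jacobian criterion, $\tau(A)$ is the rank of $R$ restricted to $W$.

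Choose a basis of $W$ by lifting a basis of each $W_v$ to vectors that vanish after block $v$. Substitute $X_{jv}=\lambda^vZ_{jv}$, with new indeterminates $Z_{jv}$. Divide row $(uv,h)$ by $-\lambda^{u+v}$, divide each column lifted from $W_a$ by $\lambda^a$, and let $\lambda\to\infty$. In such a column only the contribution of block $a$ survives. The limit is a matrix $R_0$ on $\bigoplus_vW_v$. Its row $(uv,h)$ acts on $W_u$ by the vector
\begin{equation}\label{eq:limit}
(Z_{ju}^2Z_{jv})_{j\in J_h},
\end{equation}
acts symmetrically on $W_v$, and vanishes on the other blocks. A minor that is nonzero in the limit was nonzero before, so $\tau(A)\ge\operatorname{rank}R_0$.

\emph{Independent rows.} By \eqref{eq:count} and Hall's theorem, we can assign disjoint sets of incident rows to the nodes of $U$, giving $d+1$ rows to one node and $d$ rows to each of the others. We claim that these $d|U|+1$ rows of $R_0$ are independent.

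Otherwise, let $\Phi$ be the support of a linear dependence among them, and let $U'$ be the set of nodes of $U$ incident with a row of $\Phi$. Then $|\Phi|\le d|U'|+1$. Each row is incident with two nodes, so some $u\in U'$ is incident with at most $2d+1$ rows of $\Phi$. This follows by averaging if $|U'|\ge2$, and directly if $|U'|=1$.

The vectors \eqref{eq:limit} of the rows of $\Phi$ at $u$ must be dependent modulo $W_u^\perp$, which has dimension at most $d-1$. Set all $Z_{ju}=1$. These vectors then involve disjoint sets of variables, and each can be specialized freely in its $N$-dimensional space $\RR^{J_h}$. Since $N>(d-1)+2d$, we can choose each outside the span of $W_u^\perp$ and the previous ones. So they are independent modulo $W_u^\perp$, a contradiction.
\end{proof}

\subsection{Affine Symmetries}

\begin{lemma}\label{lem:affine}
Let $p\mapsto q$ be an invertible affine map of $\RR^{dn}$. Let $u\ne v$ and $a\ne a'$, and suppose that $f_h(q_a,q_{a'})=f_h(p_u,p_v)$ on a nonempty open set. Then $\{q_a,q_{a'}\}=\{p_u,p_v\}$ as functions of $p$.
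\end{lemma}

\begin{proof}
The identity extends meromorphically to $\CC^{dn}$. For nonconstant real affine functions $s,s'$ and odd integers $m,m'$, the hyperplanes $\{s=m\pi i\}$ and $\{s'=m'\pi i\}$ coincide exactly when $s/m=s'/m'$.

The $2N$ functions $s_j(p_u),s_j(p_v)$ with $j\in J_h$ are pairwise non-proportional. Hence no poles cancel, and the polar set of $f_h(p_u,p_v)$ is the union of all their hyperplanes. The same holds for $q$, because the map is invertible. So the two sides have the same set of functions $s/m$. In each proportionality class the largest members are $\pm s$. It follows that each $s_j(q_a)$ with $j\in J_h$ equals $\pm s_{j'}(p_u)$ or $\pm s_{j'}(p_v)$ for some $j'\in J_h$.

At least $d$ of these $N$ equations involve the same node, say $u$. Solving them gives $q_a=\alpha(p_u)$ for an affine map $\alpha$, and then all $N$ equations involve $u$. Let $\alpha^*$ be the pull-back on the $(d+1)$-dimensional space of affine functions on $\RR^d$. Then $\alpha^*s_j=\pm s_{\beta(j)}$ for a permutation $\beta$ of $J_h$.

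The $s_j$ span this space, so $\alpha^*$ has finite order and determinant $\pm1$. For each $(d+1)$-subset $I\subset J_h$, the determinants of $(w_j,b_j)_{j\in I}$ and $(w_j,b_j)_{j\in\beta(I)}$ thus agree up to sign. Algebraic independence gives $\beta(I)=I$. Since $N\ge d+2$, $\beta$ is the identity. Any $d+2$ of the $s_j$ satisfy a linear relation that is unique up to scale and has no zero coefficient. So all the signs agree, and $\alpha^*=\pm\mathrm{id}$. As $\alpha^*$ fixes constants, $\alpha$ is the identity and $q_a=p_u$. The same argument applies to $a'$, and $q_{a'}\neq q_a$.
\end{proof}

\subsection{Theoretical Expressivity for Generic Embeddings}

\begin{theorem}\label{thm:generic}
Let $k\ge1$ and $N\ge3d$, and let the entries of $\theta$ be algebraically independent over $\QQ$. If $G$ satisfies \eqref{eq:count}, then $(G,p)$ is determined by $D_\theta(G,p)$ for almost every $p$.
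\end{theorem}

\begin{proof}
By Lemma~\ref{lem:values}, a competitor $(H,q)$ has $n$ nodes, and in each head there is a bijection $E(G)\to E(H)$ that preserves values. There are finitely many choices of $H$ and of these bijections. The condition $(H,q)\not\cong(G,p)$ is open in $(p,q)$.

Suppose that the theorem fails. By Lemma~\ref{lem:section}, for one such choice there is an analytic map $p\mapsto q$ on a ball, with matching edge values and with $(H,q)\not\cong(G,p)$ throughout. Let $L_q$ be the $\QQ$-span of the functions $s_j(q_a)$ modulo constants, and put $A=L_p\cap L_q$.

The fields $\RR(e^{L_p})$ and $\RR(e^{L_q})$ both contain $\RR(e^A,y)$. Since $\df(A)\le\df(L_p)=0$, this common subfield has transcendence degree $\dim A+\tau(A)$. Therefore
\[
\td(e^{L_p+L_q})\le\dim L_p+\dim L_q-\dim A-\tau(A),
\]
which says that $\tau(A)\le\df(L_p+L_q)$.

The elements of $A$ are affine functions of $p$, and also of $q$. They generate a field of transcendence degree $dn-\kappa(A)$ inside $\RR(p)\cap\RR(q)$. Since $\td(q)\le dn$, we get $\td(q/p)\le\kappa(A)$. Lemma~\ref{lem:defect} now gives
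\[
\tau(A)\le\df(L_p+L_q)\le\td(q/p)\le\kappa(A).
\]
By Lemma~\ref{lem:rank}, $\kappa(A)=0$. So every coordinate of $p$ is an affine function of $q$. Both have $dn$ coordinates and $p$ ranges over an open set, so $q$ is an invertible affine function of $p$.

Apply Lemma~\ref{lem:affine} to the first head. Each edge $uv$ of $G$ is matched with an edge of $H$ whose ends are embedded at $p_u$ and $p_v$. By \eqref{eq:count}, $G$ has no isolated nodes. Hence the $n$ functions $q_a$ are the $n$ functions $p_v$ in some order, and this bijection carries $E(G)$ onto $E(H)$. So $(H,q)\cong(G,p)$, a contradiction.
\end{proof}

\section{Optimality}\label{sec:optimal}

\subsection{The Counting Condition}

We first show that no other analytic architecture, however large, improves on \eqref{eq:count} for classes closed under disjoint union.

\begin{proposition}\label{prop:necessary}
Let $f_1,\dots,f_k$ be arbitrary analytic edge filtrations, and let $U\subseteq V$ be nonempty.
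\begin{enumerate}
\item If $k|E(U)|<d|U|$, then for almost every $p$ the pair $(G,p)$ is not determined.
\item If $k|E(U)|\le d|U|$, then the embeddings of $G\sqcup G$ that are not determined include a set of positive measure.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the values of all heads on $E(U)$ as functions of $p|_U$. Suppose that their Jacobian matrix has generic rank less than $d|U|$. By the constant rank theorem, almost every $p$ lies on a curve of embeddings with the same edge values. Only finitely many of these are isomorphic to $(G,p)$. This proves (1), and it proves (2) in this case.

In the remaining case the Jacobian matrix is square and generically invertible. Fix $e\in E(U)$. In head $1$, the difference between the value of $e$ and that of any other edge is a nonconstant function. So we can choose an injective embedding $p^0$ at which the Jacobian matrix is invertible and no other edge has the value of $e$ in head $1$.

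Embed the two copies of $G$ by $p,p'$ close to $p^0$. Exchange the values of $e$ in head $1$ between the copies, and keep all other values. By the implicit function theorem, the new values come from embeddings $q,q'$ close to $p^0$ that agree with $p,p'$ outside $U$. The order of the edges within each copy is unchanged, and $e$ is preceded by the same edges in both copies. Hence the diagrams of the union are unchanged.

It remains to exclude an isomorphism for almost all such $(p,p')$. Let $C$ be the node set of the component containing $e$. All four embeddings are close to the injective map $p^0$, so an isomorphism would give $q|_C=p|_C$ or $q|_C=p'|_C$. The first is impossible, because the value of $e$ has changed. If $C$ has a node $v\notin U$, the second is impossible because $q_v=p_v\ne p'_v$. If $C\subseteq U$, invertibility shows that $C$ carries at least $d|C|\ge2$ edge values, all nonconstant. One of them was not exchanged, and it separates $q|_C$ from $p'|_C$.
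\end{proof}

\begin{corollary}\label{cor:exact}
For a graph $G$ and positive integers $d,k$, the following are equivalent.
\begin{enumerate}
\item $G$ satisfies \eqref{eq:count}.
\item The network of Theorem~\ref{thm:generic} determines almost every embedding of every disjoint union of copies of $G$.
\item Some $k$ analytic edge filtrations determine almost every embedding of $G\sqcup G$.
\end{enumerate}
Moreover, the least number of analytic filtrations that determine almost every embedding of every graph in a class is $\lfloor2d/\delta\rfloor+1$ for the graphs of minimum degree at least $\delta\ge1$. It is $d+1$ for the connected graphs with at least $d+2$ nodes.
\end{corollary}

\begin{proof}
Condition \eqref{eq:count} is preserved by disjoint unions, so the equivalence follows from Theorem~\ref{thm:generic} and Proposition~\ref{prop:necessary}.

Minimum degree $\delta$ gives $|E(U)|\ge\delta|U|/2$, so $k\delta>2d$ suffices. If $k\delta\le2d$, then $K_{\delta+1}\sqcup K_{\delta+1}$ is a counterexample.

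In a connected graph, a spanning tree rooted outside $U$ shows that $|E(U)|\ge|U|$ for $U\ne V$. For $U=V$ we have $(d+1)(n-1)>dn$ when $n\ge d+2$. So $d+1$ heads suffice. With $k\le d$, every tree fails by Proposition~\ref{prop:necessary}(1).
\end{proof}

\subsection{The Number of Heads for Arbitrary Embeddings}

\begin{proposition}\label{prop:heads}
Let $k\le4d$ and $N\ge8d+2$. For a nonempty open set of parameters $\theta$, two different $2$-cells have the same value in every head. So Theorem~\ref{thm:lossless} fails for such $k$, already on graphs with one edge.
\end{proposition}

\begin{proof}
Fix four distinct points $z=(x,y,x',y')$ such that a hyperplane strictly separates $x,y$ from $x',y'$. For one neuron $s(\cdot)=w\cdot(\cdot)+b$, put
\[
F=\sigma(s(x))\sigma(s(y))-\sigma(s(x'))\sigma(s(y')),\qquad \psi(w,b)=(F,\nabla_zF)\in\RR^{1+4d}.
\]
As $(w,b)$ varies, $F$ takes exactly the values in $(-1,1)$.

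We claim that no nontrivial combination $\alpha F+\beta\cdot\nabla_zF$ is constant in $(w,b)$. For generic $w$, view it as a function of $b\in\CC$. It has a double pole where $s(x)=\pi i$ unless $\beta_x\cdot w=0$, and likewise for the other three points. So constancy forces $\beta=0$, and then $\alpha=0$.

The partial derivatives of $\psi$, taken at all points, therefore span $\RR^{1+4d}$. Hence the sums of $4d+1$ values of $\psi$ contain an open set. The remaining neurons of a head, of which there are at least $4d+1$, can be fixed so as to cancel the first coordinate of a point of this set. Thus we can arrange that $f_h(x,y)-f_h(x',y')$ vanishes at $z$ and has any gradient in some open subset of $\RR^{4d}$. Choose linearly independent gradients for the $k\le4d$ heads. By the implicit function theorem, the common zero persists under small changes of $\theta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

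A sigmoid network whose size depends only on the embedding dimension produces edge persistence diagrams that retain all embedded edges, on all graphs and for all real embeddings. For generic embeddings, a counting condition decides how many diagrams are needed, and a single layer of width $3d$ per head attains it.

Several questions remain. For a single graph in which the non-strict form of \eqref{eq:count} holds with some equality, we have not decided uniqueness. The bound $4d+1$ is optimal for random weights, but for specially designed analytic filtrations we only have the lower bound $2d+1$. Our theorems concern exact diagrams before vectorization, and they give neither a stability estimate nor an efficient decoder. Finally, the proofs use that the sigmoid is a rational function of the exponential, and we do not know whether the results hold for every non-polynomial analytic activation.

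\end{document}
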